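# CONVEX ANALYSIS ON TUPLES OF HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By results of Davis and Lewis, a unitarily invariant convex function of one Hermitian matrix, together with its Fenchel conjugate, is determined by its restriction to the diagonal matrices. We extend this to convex functions of $d$ Hermitian $n\times n$ matrices, not assumed to commute, that are invariant under simultaneous unitary conjugation. The conjugacy formula then holds up to a dilation of the argument, and we find the best dilation factor to within absolute constants. For even functions it has order $\min\{d,n\}$, so it is bounded independently of $n$. For general functions, where the traceless part is dilated, it has order $1$, $\sqrt n$ or $n$ according as $d=1$, $d=2$ or $d\ge3$. We also extend closed proper symmetric convex functions to tuples in a way that commutes exactly with conjugation.

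**Key words.** convexity, Fenchel conjugate, spectral function, trace inequality, noncommuting matrices, weakly unitarily invariant norm

**AMS subject classifications.** 15A45, 15A60, 49N15, 52A41

## 1. Introduction.

Let $\mathcal H$ be the real space of $n\times n$ Hermitian matrices, $n\ge2$, and let $\lambda(X)$ be the vector of ordered eigenvalues of $X$. Lewis [12, Theorem 2.3] proved that
$$(f\circ\lambda)^*=f^*\circ\lambda \tag{1.1}$$
for every symmetric function $f$ on $\mathbb R^n$. He deduced, for closed functions, the theorem of Davis [7] that unitarily invariant convex functions correspond exactly to symmetric convex functions.

We ask what becomes of these results for several matrices. Give the space $\mathcal H^d$ of tuples $X=(X_1,\dots,X_d)$ the inner product $\langle X,Y\rangle=\sum_j\operatorname{tr}X_jY_j$. Call $F:\mathcal H^d\to(-\infty,+\infty]$ *invariant* if $F(U^*X_1U,\dots,U^*X_dU)=F(X)$ for every unitary $U$. When $d=2$ these are the functions of an arbitrary complex matrix $X_1+iX_2$ that are invariant under unitary similarity.

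A tuple of diagonal matrices has the form $\operatorname{diag}x$, where $x=(x_1,\dots,x_n)$ lies in $\mathcal E=(\mathbb R^d)^n$. We call $f(x)=F(\operatorname{diag}x)$ the *restriction* of $F$. It is *symmetric*, meaning unchanged by permutations of the points $x_i$. We call $f$ *even* if $f(-x)=f(x)$, and *absolute* if $f(\pm x_1,\dots,\pm x_n)=f(x)$ for all choices of signs. For a vector $u$, and a unitary $U$ with columns $u_i$, put
$$X[u]=(u^*X_1u,\dots,u^*X_du),\qquad \delta_UX=(X[u_1],\dots,X[u_n]),\qquad f_{\mathcal H}(X)=\sup_U f(\delta_UX).$$
If $d=1$ and $f$ is symmetric and convex, then $f_{\mathcal H}=f\circ\lambda$. Finally write $X=\bar X+X^\circ$, where $\bar X_j=n^{-1}(\operatorname{tr}X_j)I$.

Our main result (Theorem 3.2) states that every proper invariant convex $F$ satisfies
$$(f^*)_{\mathcal H}(Y)\le F^*(Y)\le (f^*)_{\mathcal H}(\bar Y+\beta Y^\circ), \tag{1.2}$$
and that if $f$ is even then
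$$(f^*)_{\mathcal H}(Y)\le F^*(Y)\le (f^*)_{\mathcal H}(\kappa Y). \tag{1.3}$$
For $d=1$ we have $\beta=\kappa=1$, which is (1.1). For $d\ge2$ the constants are as follows.

| Restriction $f$ | Constant that suffices | Lower bound for any valid constant |
|---|---|---|
| arbitrary, $d=2$ | $\beta=\min\{3\cdot10^4\sqrt n,\ n+1\}$ | $\sqrt n/2$ |
| arbitrary, $d\ge3$ | $\beta=n+1$ | $(n+2)/2$ |
| even | $\kappa=\min\{16d+1,\ 2n+1\}$ | $\min\{d+1,n\}/2$ |
| absolute | $4d$ in place of $\kappa$ | $d$, if $n\ge2^{\lfloor d/2\rfloor}$ |

Thus the order of the best constant is determined for all $n$ and $d$. We do not determine its exact value.

Formula (1.1) has been carried over to normal decomposition systems [13], isometric hyperbolic polynomials [2], Fan–Theobald–von Neumann systems [10] and spectral decomposition systems [4]. Each of these theories starts from a spectral map obeying an exact analogue of von Neumann's trace inequality. They do not treat simultaneous conjugation of several matrices, where an invariant convex function is no longer determined by its restriction.

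The closest work on tuples that we know compares minimal and maximal operator spaces and matrix convex sets. Paulsen [16] bounded the ratio of the maximal and minimal operator space norms by the dimension of the underlying space. Inclusion constants for matrix convex sets are studied in [6, 9, 15], and [15] shows that they can be infinite for nonsymmetric sets. These results are related to the special case in which $f$ is the indicator function of $K^n$, for a single convex set $K\subset\mathbb R^d$. A general symmetric function weighs the points $x_i$ at many scales, with a different convex body at each.

We borrow from that literature the use of Auerbach bases for upper bounds and of anticommuting matrices for lower bounds. To handle all scales at once, we choose a new basis after each step of a greedy compression. (Scale-dependent convex bodies play a comparable role in harmonic analysis [14].) The bound of order $\sqrt n$ needs a separate argument. It is a quantitative version of the idea, used in [8] to prove a separability theorem of Cariello [5], that a proper cone in the plane has only two edges.

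Section 2 contains the trace inequalities. Section 3 contains the main result and an exactly self-dual extension. In §4 we construct, for absolute functions and $n\ge d$, a substitute for $\lambda$. The lower bounds are proved in §5.

## 2. Trace inequalities for tuples.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $|\cdot|$ for the Euclidean norm. For $a\in\mathbb R^d$ and $Z\in\mathcal H$, put $a\cdot X=\sum_ja_jX_j$ and $a\otimes Z=(a_1Z,\dots,a_dZ)$. Matrix operations act on tuples componentwise. Define
$$N(X,Y)=\max\sum_iX[u_i]\cdot Y[v_i],\qquad N_a(X,Y)=\max\sum_i\big|X[u_i]\cdot Y[v_i]\big|,$$
where the maxima are over pairs of orthonormal bases $(u_i)$ and $(v_i)$ of $\mathbb C^n$.

LEMMA 2.1. *Let $P$ be the orthogonal projection onto a nonzero subspace $S$.*

(i) *For each $X\in\mathcal H^d$ there are unit vectors $w_1,\dots,w_d\in S$ and Hermitian matrices $Z_j=PZ_jP$ with $\|Z_j\|\le1$ such that*
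$$PXP=\sum_{j=1}^dX[w_j]\otimes Z_j.$$

(ii) *If $P'$ projects onto a subspace of codimension $k$ in $S$, and $Z=PZP$, then $\|Z-P'ZP'\|_1\le2k\|Z\|$.*

*Proof.* (i) This is Auerbach's argument. Let the points $X[u]$, for unit $u\in S$, span a space of dimension $r$. Choose $w_1,\dots,w_r$ to maximize the volume of the parallelepiped spanned by the $X[w_j]$. By Cramer's rule there are $t_j\in\mathbb R^d$ such that
$$X[u]=\sum_{j\le r}(t_j\cdot X[u])X[w_j],\qquad |t_j\cdot X[u]|\le1$$
for all unit $u\in S$. Take $Z_j=P(t_j\cdot X)P$ for $j\le r$. For $j>r$ take $Z_j=0$ and any unit $w_j\in S$. The two sides of the required identity have the same quadratic forms, so they are equal.

(ii) We have $Z-P'ZP'=(P-P')Z+P'Z(P-P')$. Each term has rank at most $k$ and norm at most $\|Z\|$. □

THEOREM 2.2. *For all $X,Y\in\mathcal H^d$,*
$$\langle X,Y\rangle\le4d\,N_a(X,Y).$$

*Proof.* Start with $S_1=T_1=\mathbb C^n$. For $k=1,\dots,n$, choose unit vectors $u_k\in S_k$ and $v_k\in T_k$ maximizing $|X[u_k]\cdot Y[v_k]|$, and call the maximum $m_k$. Set $S_{k+1}=S_k\cap u_k^\perp$ and $T_{k+1}=T_k\cap v_k^\perp$. Both sequences of vectors are orthonormal, so $\sum_km_k\le N_a(X,Y)$.

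Let $P_k,Q_k$ project onto $S_k,T_k$, and put $X^k=P_kXP_k$ and $Y^k=Q_kYQ_k$. Fix $k$ and write $X^k=\sum_ja_j\otimes Z_j$ as in Lemma 2.1(i). Each $a_j$ is a value of $X$ at a unit vector of $S_k$, so $W_j=a_j\cdot Y^k$ has norm at most $m_k$. With $Z_j'=P_{k+1}Z_jP_{k+1}$ and $W_j'=Q_{k+1}W_jQ_{k+1}$,
$$\langle X^k,Y^k\rangle-\langle X^{k+1},Y^{k+1}\rangle=\sum_{j=1}^d\Big(\operatorname{tr}(Z_j-Z_j')W_j+\operatorname{tr}Z_j'(W_j-W_j')\Big). \tag{2.1}$$
By Lemma 2.1(ii), this is at most $4dm_k$. Summing over $k$ gives the result. □

To remove the individual absolute values we separate the scalar parts. Fix two orthonormal bases and put
$$\gamma=\langle\bar X,\bar Y\rangle,\qquad c_{ij}=X^\circ[u_i]\cdot Y^\circ[v_j].$$
All row and column sums of $(c_{ij})$ vanish. We also have
$$\langle X,Y\rangle=\gamma+\langle X^\circ,Y^\circ\rangle,\qquad N(X,Y)=\gamma+N(X^\circ,Y^\circ). \tag{2.2}$$
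By Birkhoff's theorem every doubly stochastic matrix $\pi$ is a convex combination of permutation matrices. Hence
$$-N(-X,Y)\le\gamma+\sum_{i,j}\pi_{ij}c_{ij}\le N(X,Y). \tag{2.3}$$

COROLLARY 2.3. *For all $X,Y\in\mathcal H^d$,*
$$\langle X,Y\rangle\le(16d+1)\max\{N(X,Y),N(-X,Y)\}.$$

*Proof.* Call the maximum $M$. Taking $\pi_{ij}=1/n$ in (2.3) gives $|\gamma|\le M$. Thus all the sums $\sum\pi_{ij}c_{ij}$ lie in an interval of length $2M$ containing $0$.

We claim that $\sum_i|c_{ii}|\le4M$. Let $J=\{i\mid c_{ii}\ge0\}$, with complement $J'$. If either set is empty, take $\pi=I$. Otherwise the blocks $J\times J$ and $J'\times J'$ of $(c_{ij})$ have the same sum $s$. Block diagonal matrices $\pi$, each of whose two blocks is an identity or a constant matrix, produce the sums
$$\alpha_1=\sum_{i\in J}c_{ii}+\frac s{|J'|},\qquad \alpha_2=\sum_{i\in J'}c_{ii}+\frac s{|J|},\qquad \alpha_3=\frac s{|J|}+\frac s{|J'|}.$$
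Therefore
$$\sum_i|c_{ii}|=\alpha_1-\alpha_2+\frac s{|J|}-\frac s{|J'|}\le|\alpha_1-\alpha_2|+|\alpha_3|\le4M.$$
So $N_a(X^\circ,Y^\circ)\le4M$, and the result follows from (2.2) and Theorem 2.2. □

We turn to a bound for pairs in terms of $N(X,Y)$ alone. For $X\in\mathcal H^2$ let
$$\Omega(X)=\{(\operatorname{tr}MX_1,\operatorname{tr}MX_2)\mid M\in\mathcal H,\ \|M\|\le1\}.$$
This is a compact, convex, centrally symmetric set with support function $t\mapsto\|t\cdot X\|_1$. Put
$$\mu(X,Y)=\max\{a\cdot b\mid a\in\Omega(X),\ b\in\Omega(Y)\}.$$

LEMMA 2.4. *Let $X,Y\in\mathcal H^2$ and $\varepsilon>0$. Suppose that $\mu(X,Y)\le1/2$ and that $X[u]\cdot Y[v]\le\varepsilon^2$ for all unit vectors $u,v$. Then $\langle X,Y\rangle\le9600\,\varepsilon$.*

*Proof.* For $g\in GL_2(\mathbb R)$, replacing $X,Y$ by $gX,g^{-T}Y$ changes neither the hypotheses nor the conclusion. Let $D$ be the unit disc. Enlarge $\Omega(X)$ slightly to a centrally symmetric convex body whose inner products with $\Omega(Y)$ are at most $1/\sqrt2$. By John's theorem [11], a linear image of this body lies between $D/\sqrt2$ and $D$. We may therefore assume
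$$\|t\cdot X\|_1\le|t|,\qquad\|t\cdot Y\|_1\le|t|\qquad(t\in\mathbb R^2). \tag{2.4}$$
In particular $\langle X,Y\rangle\le2$, so the lemma holds for $\varepsilon\ge1$. It suffices to prove it for $\varepsilon$ assuming it for $2\varepsilon$.

Put $\rho=200\varepsilon$ and
$$K=\operatorname{conv}\{X[u]\mid|u|\le1\},\qquad K'=\operatorname{conv}\{Y[v]\mid|v|\le1\}.$$
Both sets contain $0$, and $a\cdot b\le\varepsilon^2$ for $a\in K$ and $b\in K'$.

*Case 1: $K-K'$ contains $\rho D$.* Let $a\in K$, $b\in K'$ and $s=\rho/(|a|+\rho)$. Write $-sa=a'-b'$ with $a'\in K$ and $b'\in K'$. Then
$$|b'|^2=(a'+sa)\cdot b'\le2\varepsilon^2,$$
and so $-s\,a\cdot b\le\varepsilon^2+\sqrt2\,\varepsilon|b|$. Together with $a\cdot b\le\varepsilon^2$, this gives
$$|a\cdot b|\le\frac{\sqrt2}{200}(|a|+\rho)(|b|+\varepsilon). \tag{2.5}$$

Let $S$ be spanned by the eigenvectors of $X_1$ and of $X_2$ whose eigenvalues exceed $\rho$ in modulus. Define $T$ from $Y$ in the same way, with threshold $\varepsilon$. By (2.4), $\dim S\le2/\rho$ and $\dim T\le2/\varepsilon$. Let $P,Q$ project onto $S,T$, and put $X'=PXP$ and $Y'=QYQ$. Compression fixes the spectral parts above the thresholds, so $\|X_j-X_j'\|\le2\rho$ and $\|Y_j-Y_j'\|\le2\varepsilon$. Hence
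$$\langle X,Y\rangle\le\langle X',Y'\rangle+4\rho+4\varepsilon.$$

Every point of $\Omega(X')$ has the form $\sum\alpha_iX[u_i]$, where $(u_i)$ is an orthonormal basis of $S$ and $|\alpha_i|\le1$. Moreover
$$\sum_i(|X[u_i]|+\rho)\le\|X_1\|_1+\|X_2\|_1+\rho\dim S\le4.$$
The same holds for $Y'$ with $\varepsilon$ in place of $\rho$. Thus (2.5) gives $\mu(X',Y')\le16\sqrt2/200<1/8$. The pairs $2X',2Y'$ therefore satisfy the hypotheses with $2\varepsilon$, and so
$$\langle X,Y\rangle\le4800\varepsilon+804\varepsilon\le9600\varepsilon.$$

*Case 2: $K-K'$ does not contain $\rho D$.* The support function of $K-K'$ is then less than $\rho$ at some unit vector. After a rotation, which preserves (2.4), that vector is $(-1,0)$. Thus $X_1\succeq-\rho I$ and $Y_1\preceq\rho I$. Put $\tau=3\rho$, and for $\xi>0$ consider
$$A=\xi^{-1}X_2-X_1,\qquad A'=\xi Y_2+Y_1.$$
These cannot both have an eigenvalue above $\tau$. Indeed, suppose that $p=u^*Au>\tau$ and $q=v^*A'v>\tau$ for unit $u,v$. The numbers $x=u^*X_1u$ and $y=-v^*Y_1v$ are at least $-\rho$, so
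$$X[u]\cdot Y[v]=(p+x)(q+y)-xy=pq+py+qx\ge pq/3>\varepsilon^2,$$
a contradiction.

The open sets $\{\xi\mid\lambda_{\max}(A)>\tau\}$ and $\{\xi\mid\lambda_{\max}(A')>\tau\}$ are therefore disjoint. The first omits all large $\xi$ and the second omits all small $\xi$. Since $(0,\infty)$ is connected, we can fix $\xi$ with $A,A'\preceq\tau I$. Changing the signs of $X_2$ and $Y_2$ gives likewise a $\zeta>0$ with
$$B=-\zeta^{-1}X_2-X_1\preceq\tau I,\qquad B'=-\zeta Y_2+Y_1\preceq\tau I.$$
With $w=\xi/(\xi+\zeta)$, direct expansion shows that
$$wA+(1-w)B=-X_1,\qquad(1-w)A'+wB'=Y_1, \tag{2.6}$$
$$\langle X,Y\rangle=-w\operatorname{tr}AB'-(1-w)\operatorname{tr}BA'. \tag{2.7}$$

The positive parts $A_+,A'_+,B_+,B'_+$ have norm at most $\tau$. Using $\operatorname{tr}(A_+-A)(B'_+-B')\ge0$, and then (2.6) and (2.4), we obtain
$$\begin{aligned}-w\operatorname{tr}AB'&\le-w\operatorname{tr}A_+B'-w\operatorname{tr}AB'_++w\operatorname{tr}A_+B'_+\\&\le(\operatorname{tr}A_+A'_++\tau)+(\operatorname{tr}B_+B'_++\tau)+w\operatorname{tr}A_+B'_+.\end{aligned}$$
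By (2.4), $\operatorname{tr}A_+A'_+\le\tau\min\{1+\xi^{-1},1+\xi\}\le2\tau$, and similarly $\operatorname{tr}B_+B'_+\le2\tau$. Since $(w/\xi)(w\zeta)\le1$, we also have
$$w\operatorname{tr}A_+B'_+\le\tau w\min\{1+\xi^{-1},1+\zeta\}\le2\tau.$$
The first term of (2.7) is thus at most $8\tau$. By symmetry so is the second, and $16\tau=9600\varepsilon$. □

THEOREM 2.5. *If $X,Y\in\mathcal H^2$ have traceless components, then*
$$\langle X,Y\rangle\le3\cdot10^4\sqrt n\;N(X,Y).$$

*Proof.* Here $\gamma=0$, so $N(X,Y)\ge0$ by (2.3). Fix any $\nu>N(X,Y)$. In (2.3), take $\pi_{11}=1$ and $\pi_{ij}=1/(n-1)$ for $i,j\ge2$. This gives $nc_{11}/(n-1)\le\nu$. Since the bases are arbitrary, $X[u]\cdot Y[v]\le\nu$ for all unit $u,v$.

For suitable bases, $\mu(X,Y)=\sum s_it_jc_{ij}$ with $|s_i|,|t_j|\le1$. Subtracting the means from $s$ and $t$ does not change this sum, and leaves $|s_it_j|\le4$. The matrix $\pi_{ij}=n^{-1}(1+s_it_j/4)$ is then doubly stochastic, so $\mu(X,Y)\le4n\nu$.

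Apply Lemma 2.4 to $X$ and $Y/(8n\nu)$, with $\varepsilon^2=1/(8n)$. It gives $\langle X,Y\rangle\le9600\sqrt{8n}\,\nu$. Now let $\nu$ decrease to $N(X,Y)$. □

## 3. Conjugates of invariant convex functions.

An *extension* of $f$ means an invariant convex function on $\mathcal H^d$ with restriction $f$.

LEMMA 3.1. *Let $f:\mathcal E\to(-\infty,+\infty]$ be proper, symmetric and convex. Then $f_{\mathcal H}$ is the smallest extension of $f$. If $F$ is any extension of $f$, then $F^*$ is an extension of $f^*$.*

*Proof.* The function $f_{\mathcal H}$ is clearly invariant and convex. By Birkhoff's theorem, $\delta_U\operatorname{diag}x$ is a convex combination of permutations of $x$, so $f_{\mathcal H}$ has restriction $f$. The tuple $\operatorname{diag}\delta_UX$ is the average of the conjugates of $U^*XU$ by diagonal sign matrices. Hence $f(\delta_UX)\le F(X)$ for every extension $F$.

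The conjugate $F^*$ is invariant and convex. Restricting its defining supremum to the commuting tuples $U(\operatorname{diag}x)U^*$ gives
$$F^*(Y)\ge\sup_{U,x}\{\langle x,\delta_UY\rangle-f(x)\}=(f^*)_{\mathcal H}(Y). \tag{3.1}$$
On the other hand,
$$\langle X,\operatorname{diag}y\rangle-F(X)\le\langle\delta_IX,y\rangle-f(\delta_IX)\le f^*(y).$$
So $F^*$ has restriction $f^*$. □

Inequality (3.1) holds for every invariant $F$, convex or not. When $d=1$ it is an equality, since every tuple commutes, and this recovers (1.1) in full. When $d\ge2$, an upper bound needs some hypothesis such as convexity, since otherwise the values of $F$ on noncommuting tuples are unrelated to $f$.

Let $\beta$ and $\kappa$ be as in the table of §1, with $\beta=\kappa=1$ when $d=1$. The main result follows.

THEOREM 3.2. *Let $F:\mathcal H^d\to(-\infty,+\infty]$ be proper, invariant and convex, with restriction $f$, and let $Y\in\mathcal H^d$.*

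(a) *We have $(f^*)_{\mathcal H}(Y)\le F^*(Y)\le(f^*)_{\mathcal H}(\bar Y+\beta Y^\circ)$.*

(b) *If $f$ is even, then $F^*(Y)\le(f^*)_{\mathcal H}(\kappa Y)$.*

(c) *If $f$ is absolute, then $F^*(Y)\le(f^*)_{\mathcal H}(4dY)$.*

*The same statements hold with $F,f$ in place of $F^*,f^*$.*

*Proof.* Conjugation preserves evenness and absoluteness. By Lemma 3.1 it therefore suffices to prove the upper bounds for $F$ and $f$. The set
$$\mathcal C(X)=\operatorname{conv}\{V(\operatorname{diag}\delta_UX)V^*\mid U,V\text{ unitary}\}$$
is compact and convex, contains $\bar X$, and has support function $N(X,\cdot)$. By invariance and convexity, $F\le f_{\mathcal H}(X)$ on $\mathcal C(X)$. When $d=1$ we have $X\in\mathcal C(X)$, which proves (a) and (b) in that case.

(a) A uniformly distributed unit vector $u\in\mathbb C^n$ satisfies the standard identity
$$\mathbb E\,(u^*Zu)uu^*=\frac{Z+(\operatorname{tr}Z)I}{n(n+1)}.$$
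Averaging $U(\operatorname{diag}\delta_UX)U^*$ over Haar measure thus gives
$$\bar X+X^\circ/(n+1)\in\mathcal C(X). \tag{3.2}$$
If $d=2$ and $c=3\cdot10^4\sqrt n$, then Theorem 2.5 and (2.2) give $\langle\bar X+X^\circ/c,Z\rangle\le N(X,Z)$ for every tuple $Z$. By separation, $\bar X+X^\circ/c\in\mathcal C(X)$.

In all cases, then, $F(\bar X+X^\circ/\beta)\le f_{\mathcal H}(X)$. Now take $X=\bar Y+\beta Y^\circ$.

(b) If $f$ is even, then $F\le f_{\mathcal H}(X)$ on $\operatorname{conv}(\mathcal C(X)\cup-\mathcal C(X))$. By Corollary 2.3 and separation, this set contains $X/(16d+1)$. By (3.2) it also contains
$$\frac{X}{2n+1}=\frac{n+1}{2n+1}\Big(\bar X+\frac{X^\circ}{n+1}\Big)+\frac n{2n+1}(-\bar X).$$
Take $X=\kappa Y$.

(c) Enlarge $\mathcal C(X)$ by allowing arbitrary sign changes of the $n$ points of $\delta_UX$. If $f$ is absolute, then $F\le f_{\mathcal H}(X)$ on the enlarged set. Its support function is $N_a(X,\cdot)$, so it contains $X/(4d)$ by Theorem 2.2. Take $X=4dY$. □

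Since $f_{\mathcal H}$ is the smallest extension, we obtain the following form of Davis's theorem for tuples.

COROLLARY 3.3. *The restrictions of proper invariant convex functions are exactly the proper symmetric convex functions on $\mathcal E$. Any two extensions $F,G$ of such a function $f$ satisfy $G(\bar X+X^\circ/\beta)\le F(X)$. If $f$ is even, they satisfy $G(X/\kappa)\le F(X)$.*

The exact formula can be recovered by choosing the extension suitably. Let $q(X)=\frac12\langle X,X\rangle$. The *proximal average* of two closed proper convex functions is
$$\operatorname{pav}(F,G)=\Big(\tfrac12(F+q)^*+\tfrac12(G+q)^*\Big)^*-q.$$
It is closed, proper and convex, and $\operatorname{pav}(F,G)^*=\operatorname{pav}(F^*,G^*)$; see [1]. The definition shows that $F\le\operatorname{pav}(F,G)\le G$ whenever $F\le G$. The use of this average to produce self-dual objects comes from [3]. The square root below parallels the position of Pisier's operator Hilbert space between the minimal and maximal ones [17].

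COROLLARY 3.4. *One can assign to each closed proper symmetric convex function $f$ on $\mathcal E$ a closed extension $f^\natural$ such that*
$$(f^\natural)^*=(f^*)^\natural,$$
*and such that, if $f$ is even, every closed extension $F$ of $f$ satisfies*
$$f^\natural(X/\sqrt\kappa)\le F(X)\le f^\natural(\sqrt\kappa X). \tag{3.3}$$

*Proof.* Put $f^{\mathcal H}=((f^*)_{\mathcal H})^*$. By Lemma 3.1 and biconjugation, $f_{\mathcal H}$ and $f^{\mathcal H}$ are the smallest and largest closed extensions of $f$. Put $r=\sqrt\kappa$ and
$$L(f)=\begin{cases}\max\{f_{\mathcal H},\,f^{\mathcal H}(\cdot/r)\}&\text{if }f\text{ is even},\\ f_{\mathcal H}&\text{otherwise.}\end{cases}$$
We claim that
$$f_{\mathcal H}\le L(f)\le L(f^*)^*\le f^{\mathcal H}.$$
This is clear if $f$ is not even. If $f$ is even, then $L(f^*)$ is the conjugate of $\min\{f^{\mathcal H},f_{\mathcal H}(r\,\cdot)\}$, so $L(f^*)^*$ is the largest closed convex minorant of that minimum. The function $L(f)$ is one such minorant. Indeed, even convex functions are nondecreasing along rays from the origin, and $f^{\mathcal H}(\cdot/r)\le f_{\mathcal H}(r\,\cdot)$ by Theorem 3.2(b). This proves the claim.

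Define $f^\natural=\operatorname{pav}(L(f),L(f^*)^*)$. It is invariant and lies between $f_{\mathcal H}$ and $f^{\mathcal H}$, so it extends $f$. Its conjugate is $\operatorname{pav}(L(f)^*,L(f^*))=(f^*)^\natural$. For even $f$,
$$F(X/r)\le f^{\mathcal H}(X/r)\le f^\natural(X)\le f_{\mathcal H}(rX)\le F(rX),$$
which gives (3.3). □

## 4. A substitute for the eigenvalue map.

The function $f_{\mathcal H}$ involves a supremum over all orthonormal bases. For absolute functions, at the price of a larger dilation, a single list of $n$ points serves for every $f$ at once. We do not claim that the powers of $d$ in this result are optimal.

THEOREM 4.1. *Suppose that $n\ge d$. There is a map $\sigma:\mathcal H^d\to\mathcal E$ that lists the joint eigenvalues of each commuting tuple and has the following properties. For every proper, symmetric, absolute function $f$, convex or not,*
$$f^*(\sigma(Y)/d)\le(f\circ\sigma)^*(Y)\le f^*(4d^2\sigma(Y)). \tag{4.1}$$
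*If $f$ is also convex, then every extension $F$ of $f$ satisfies*
$$f(\sigma(X)/d)\le F(X)\le f(4d^2\sigma(X)). \tag{4.2}$$

*Proof.* For a commuting tuple, list the joint eigenvalues in any order. Otherwise put $p=\lfloor n/d\rfloor$ and $S_1=\mathbb C^n$. For $k=1,\dots,p$, apply Lemma 2.1(i) on $S_k$ to write
$$X^k=P_kXP_k=\sum_{j=1}^da_{kj}\otimes Z_{kj},\qquad a_{kj}=X[w_{kj}].$$
For $k<p$, let $S_{k+1}$ be a subspace of codimension $d$ in $S_k$, orthogonal to $w_{k1},\dots,w_{kd}$. Put $S_{p+1}=\{0\}$. Let $\sigma(X)$ list the points $a_{kj}$, followed by zeros. By Lemma 2.1(ii), and because $\dim S_p<2d$,
$$\|Z_{kj}-P_{k+1}Z_{kj}P_{k+1}\|_1\le2d\qquad(k\le p). \tag{4.3}$$

We first prove (4.2), which is clear for commuting $X$. For each fixed $j$, the vectors $w_{1j},\dots,w_{pj}$ are orthonormal. Hence $\sigma(X)/d$ is an average of $d$ lists, each obtained from some $\delta_UX$ by replacing points with zeros. Such a replacement does not increase an absolute convex function. Thus $f(\sigma(X)/d)\le f_{\mathcal H}(X)\le F(X)$.

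For the upper bound, fix $Y$ and put $T_1=\mathbb C^n$. For $k\le p$, choose an index $j$ and a unit vector $v_k\in T_k$ maximizing $|a_{kj}\cdot Y[v_k]|$. Call the maximum $m_k$, and set $T_{k+1}=T_k\cap v_k^\perp$. By (4.3), the right side of (2.1) is now at most $d(2d+2)m_k\le4d^2m_k$. Summing over $k$ gives
$$\langle X,Y\rangle\le4d^2\max_V\sum_i|\sigma_i(X)\cdot Y[v_i]|. \tag{4.4}$$
This also holds, trivially, for commuting $X$. By separation, $X$ is a convex combination of tuples $V(\operatorname{diag}z)V^*$ with $z_i=\pm4d^2\sigma_i(X)$. This proves (4.2).

Next we claim that
$$\langle X,Y\rangle\le4d^2\max_\pi\sum_i|\sigma_i(X)\cdot\sigma_{\pi(i)}(Y)|, \tag{4.5}$$
where $\pi$ ranges over permutations. If $Y$ commutes, this follows from (4.4) and Birkhoff's theorem. The case of commuting $X$ is symmetric. If neither commutes, use the subspaces constructed for each tuple, and let $b_{kl}$ be the points of $\sigma(Y)$. Identity (2.1) and the bound (4.3) for both tuples give
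$$\langle X^k,Y^k\rangle-\langle X^{k+1},Y^{k+1}\rangle\le4d\sum_{j,l}|a_{kj}\cdot b_{kl}|.$$
The double sum splits into $d$ sums along cyclic shifts of $\{1,\dots,d\}$. Choosing the largest for each $k$, and summing over $k$, proves (4.5).

Since $f$ is symmetric and absolute, (4.5) gives
$$\langle X,Y\rangle-f(\sigma(X))\le f^*(4d^2\sigma(Y)),$$
which is the upper bound in (4.1). Restricting to commuting $X$, as in (3.1), gives $(f\circ\sigma)^*\ge(f^*)_{\mathcal H}$. The lower bound follows from $(f^*)_{\mathcal H}(Y)\ge f^*(\sigma(Y)/d)$, which we proved above for absolute symmetric convex functions. □

## 5. Examples.

We first prove the lower bounds in the table of §1. Fix $Y\in\mathcal H^d$. The function $G(X)=\max_U\langle UXU^*,Y\rangle$ is finite, invariant and convex. Its restriction is $g(x)=\max_V\langle x,\delta_VY\rangle$, so $g_{\mathcal H}=N(\cdot,Y)$.

Similarly, $h(x)=\max_V\sum_i|x_i\cdot Y[v_i]|$ is absolute, has the extension $H=\max\{G,h_{\mathcal H}\}$, and satisfies $h_{\mathcal H}=N_a(\cdot,Y)$.

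Take $F=G^*$ and $F=H^*$ in Theorem 3.2. If a positive constant $1/\theta$ can replace $\beta$ in part (a), then
$$\theta\langle X,Y\rangle+(1-\theta)\langle\bar X,\bar Y\rangle\le N(X,Y)\quad\text{for all }X,Y. \tag{5.1}$$
If a positive constant $c$ is valid in part (b) or (c), then, by the Cauchy–Schwarz inequality,
$$\langle X,X\rangle\le c\,N_a(X,X)\le c\max_U\sum_i|X[u_i]|^2\quad\text{for all }X. \tag{5.2}$$
Below, $e_1,\dots,e_n$ is the standard basis and $u(j)=e_j^*u$.

*Even functions.* Let $r=\min\{d,n-1\}$. Take $X_j=e_ne_j^*+e_je_n^*$ for $j\le r$, and $X_j=0$ otherwise. For a unit vector $u$, put $p=|u(n)|^2$ and $q=\sum_{j\le r}|u(j)|^2$. Since $(r+1)^2pq\le(r^2p+q)(p+q)$ and $p+q\le1$,
$$|X[u]|^2\le4pq\le\frac{4(r^2p+q)}{(r+1)^2}.$$
The sum over an orthonormal basis is at most $4r/(r+1)$, while $\langle X,X\rangle=2r$. Thus (5.2) gives $c\ge\min\{d+1,n\}/2$. Comparing the two extensions $H$ and $h_{\mathcal H}$ shows also that the order $\sqrt{\min\{d,n\}}$ in (3.3) cannot be improved.

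*Absolute functions.* Suppose that $n\ge m=2^{\lfloor d/2\rfloor}$. Take $d$ anticommuting Hermitian unitary matrices of order $m$, and pad them with zeros. Let $\Pi$ project onto the first $m$ coordinates. Then $(t\cdot X)^2=|t|^2\Pi$, so $|X[u]|\le u^*\Pi u\le1$ for unit $u$. Hence $\sum_i|X[u_i]|^2\le m$, while $\langle X,X\rangle=dm$. So $c\ge d$.

*General functions of two matrices.* Let $R=e_1e_2^*+e_2e_1^*$ and $\eta>0$, and take
$$X=(e_1e_1^*,R),\qquad Y=(-e_2e_2^*,\eta R).$$
For unit vectors $u,v$,
$$X[u]\cdot Y[v]\le-|u(1)v(2)|^2+4\eta|u(1)v(2)|\,|u(2)v(1)|\le4\eta^2|u(2)|^2.$$
So $N(X,Y)\le4\eta^2$. Also $\langle X,Y\rangle=2\eta$ and $\langle\bar X,\bar Y\rangle=-1/n$. With $\eta=\theta/4$, inequality (5.1) gives $\theta^2/4\le1/n$, that is, $1/\theta\ge\sqrt n/2$.

*General functions of three or more matrices.* Let $\Pi=e_1e_1^*+e_2e_2^*$ and $R'=e_1e_1^*-e_2e_2^*$, and take
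$$X=(\Pi,R,R',0,\dots,0),\qquad Y=(-\Pi,R,R',0,\dots,0).$$
Since $(u^*Ru)^2+(u^*R'u)^2\le(u^*\Pi u)^2$, we have $N(X,Y)\le0$. Also $\langle X,Y\rangle=2$ and $\langle\bar X,\bar Y\rangle=-4/n$. Now (5.1) gives $1/\theta\ge(n+2)/2$. This completes the table.

We finish with the case of a single complex matrix. A norm on the $n\times n$ complex matrices is *weakly unitarily invariant* if it is unchanged by unitary similarity. Corollary 3.3 with $d=2$ shows that two such norms which agree on the diagonal matrices differ by a factor of at most $33$, in every dimension. If their common restriction is absolute, Theorem 3.2(c) reduces the factor to $8$. The operator norm and the numerical radius, evaluated at $e_1e_2^*$, show that a factor of at least $2$ is needed.
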